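# A Short Proof of Fixed-Time Convergence for Gradient Flow with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budhraja, Baranwal, Garg and Hota introduced a switched gradient flow with momentum. Their main result states that it reaches the minimizer of a smooth, strongly convex function within a time independent of the initialization. We give a short proof, using a Lyapunov function built from the quantity whose sign controls the switch. The proof needs no Hessian, no convexity and no auxiliary stability lemma. It also dispenses with a monotonicity hypothesis in the original statement, which no admissible exponents satisfy. The conclusion holds for all admissible exponents under the Polyak-Łojasiewicz inequality, covers sliding motions, and comes with an explicit settling time. The same estimate yields consistency of the Euler discretization.

## 1. Introduction and Related Work

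Differential equations are a convenient model for optimization algorithms, since convergence can often be read off from one decreasing function. Suitably rescaled gradient flows even reach the minimizer in finite time (Bhat and Bernstein 2000; Cortés 2006). If the arrival time is bounded over all initial states, one speaks of *fixed-time stability* (FxTS) (Polyakov 2012). Garg and Panagou (2021) constructed a first-order flow with this property, known as FxTS-GF.

Budhraja et al. (2022) studied the robustness, regret and discretization of FxTS-GF and proposed a momentum version, FxTS(M)-GF. The result they designate as their main one, Theorem 5, asserts FxTS of the momentum flow. Its hypotheses are strong convexity, an $L$-Lipschitz gradient, a damping parameter $\lambda>L$, and a decreasing gain function. The proof bounds the Hessian from both sides and treats the two switching regions separately. One region uses monotonicity of the gain. The other uses an absorption argument from their robustness analysis, which involves a further case distinction. Polyakov's criterion then gives the conclusion.

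This is the only earlier proof we know for this flow. Baranwal et al. (2024) obtained FxTS under the Polyak-Łojasiewicz (PL) inequality for different momentum dynamics, in which a gradient term is added to the position equation. Zhou, Li and Nagahara (2026) and Shi (2026) proved finite-time stability for other inertial systems. Both works add a gradient–velocity cross term to an energy. That device is classical (Haraux and Jendoubi 1998; Bégout, Bolte and Jendoubi 2015; Polyak and Shcherbakov 2017), and we borrow it too.

In this paper, the weights of that energy are chosen so that, after differentiation, the switched gain multiplies exactly the quantity that defines the switch. The sign of the product is then known, and the gain never has to be compared at two different points. This shortens the proof and removes the monotonicity hypothesis. The removal matters, because the gain is never decreasing on all of $(0,\infty)$, so the printed theorem is vacuous if read literally. Our proof makes no use of this defect. It is given in full in Section 3. Section 4 is a supplement on discretization.

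**Notation:** The Euclidean norm is $\|\cdot\|$, and $x^\intercal$ is the transpose of $x$. Relations involving time derivatives are understood almost everywhere.

## 2. Preliminaries

We seek the minimum of a differentiable function $f:\mathbb R^n\to\mathbb R$ under the following hypotheses.

**Assumption 1.** *The function $f$ has a unique minimizer $x^\star$, with value $f^\star$, and for some $\mu>0$,*
$$
2\mu\,(f(x)-f^\star)\le\|\nabla f(x)\|^2\qquad\text{for all }x. \tag{1}
$$

**Assumption 2.** *The gradient $\nabla f$ is $L$-Lipschitz.*

Every $\mu$-strongly convex function satisfies Assumption 1: minimize both sides of $f(y)\ge f(x)+\nabla f(x)^\intercal(y-x)+\frac\mu2\|y-x\|^2$ over $y$. We use two standard consequences of the assumptions:
$$
\|\nabla f(x)\|^2\le 2L\,(f(x)-f^\star),\qquad \frac\mu2\|x-x^\star\|^2\le f(x)-f^\star. \tag{2}
$$
The first follows from $f^\star\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$. Together with (1), it gives $\mu\le L$.

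The second is immediate for strongly convex $f$. Under (1) it is the known quadratic growth property (Karimi, Nutini and Schmidt 2016), whose proof needs only a locally Lipschitz gradient. Along $\dot y=-\nabla f(y)$ with $y(0)=x\ne x^\star$, inequality (1) gives $\frac{d}{dt}\sqrt{f(y)-f^\star}\le-\sqrt{\mu/2}\,\|\dot y\|$. The path therefore has length at most $\sqrt{2(f(x)-f^\star)/\mu}$. Its limit is a critical point, which must be $x^\star$.

### The Momentum Flow FxTS(M)-GF

Fix $p>2$ and $q\in(1,2)$, and define the gain
$$
g(s)=s^{-\frac{p-2}{p-1}}+s^{\frac{2-q}{q-1}},\qquad s>0.
$$
With $u=\nabla f(x)$, the flow of Budhraja et al. (2022) is
$$
\dot x=-h\,v,\qquad \dot v=\lambda\,g(\|u-v\|)\,(u-v),\qquad
h=\begin{cases}g(\|u\|),&\|u\|>\|u-v\|,\\ 1,&\text{otherwise,}\end{cases} \tag{3}
$$
where $\dot v=0$ when $u=v$. Put
$$
\alpha=\frac{p}{2(p-1)}\in\left(\tfrac12,1\right),\qquad \beta=\frac{q}{2(q-1)}>1,\qquad \phi(z)=z^\alpha+z^\beta .
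$$
Then $\phi$ is increasing on $[0,\infty)$, $\phi(z)\ge z$, and $s^2g(s)=\phi(s^2)$.

Since $h$ jumps, we specify what a solution is. A *solution* is a locally absolutely continuous curve satisfying (3) almost everywhere, with $h$ allowed any value in $[1,g(\|u\|)]$ when $\|u\|=\|u-v\|>0$. This includes all classical, Carathéodory and Filippov solutions.

The right-hand side of (3) is locally bounded, because $sg(s)\to0$ as $s\to0$ and $\|v\|\le2\|u\|$ wherever $h\neq1$. A measurable, locally bounded vector field has a local Filippov solution from every point (Filippov 1988, §7). Hence solutions exist, and a maximal solution that stays bounded is defined for all $t\ge0$.

The equilibrium $(x^\star,0)$ is *FxTS with settling time at most $T$* if it is Lyapunov stable and every maximal solution is defined on $[0,\infty)$ and equals $(x^\star,0)$ on $[T,\infty)$.

## 3. Fixed-Time Stability of the Momentum Flow

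The following statement contains Theorem 5 of Budhraja et al. (2022).

**Theorem 1 (FxTS(M)-GF).** *Let Assumptions 1 and 2 hold. For all $p>2$, $q\in(1,2)$ and $\lambda>L$, the equilibrium $(x^\star,0)$ of (3) is FxTS with settling time at most*
$$
T=\frac1{c\mu}\left(\frac1{1-\alpha}+\frac1{\beta-1}\right),\qquad c=\min\left\{\frac14,\ \frac{\lambda-L}{2L}\right\}.
$$

*Proof.* Write $a=\|u\|^2$ and $b=\|u-v\|^2$. The switch is controlled by the sign of $b-a=\|v\|^2-2u^\intercal v$. Take
$$
V=f(x)-f^\star+\frac{b-a}{4L}.
$$
By (2), (1) and $\mu\le L$,
$$
V\ge\frac{f(x)-f^\star}{2}+\frac{b}{4L},\qquad 2\mu V\le a+\frac{\mu}{2L}(b-a)\le\max\{a,b\}. \tag{4}
$$
Along a solution, $u$ is locally absolutely continuous and $\|\dot u\|\le L\|\dot x\|=Lh\|v\|$. Therefore
$$
\begin{aligned}
\dot V&=u^\intercal\dot x-\frac{v^\intercal\dot u}{2L}-\frac{(u-v)^\intercal\dot v}{2L}\\
&\le-h\,u^\intercal v+\frac h2\|v\|^2-\frac{\lambda}{2L}\phi(b)
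\;=\;\frac h2\,(b-a)-\frac{\lambda}{2L}\phi(b).
\end{aligned} \tag{5}
$$

**Case 1: $a>2b$.** Here $h=\phi(a)/a$ and $b-a<-a/2$, so $\dot V\le-\phi(a)/4$. By (4), $a\ge\mu V$.

**Case 2: $a\le2b$.** The product $h(b-a)$ can be positive only when $h=1$, so it is at most $b\le\phi(b)$. Thus $\dot V\le-\frac{\lambda-L}{2L}\phi(b)$. By (4), $b\ge\mu V$.

In both cases,
$$
\dot V\le-c\,\phi(\mu V). \tag{6}
$$
So $V$ is nonincreasing along solutions. It is continuous and vanishes at $(x^\star,0)$, while (2) and (4) give $\|x-x^\star\|^2\le4V/\mu$ and $\|v\|^2\le2(a+b)\le8LV$. Hence the equilibrium is Lyapunov stable, and maximal solutions are bounded and global.

Finally, if $V(t)>0$, then $V>0$ on $[0,t]$. Dividing (6) by $\phi(\mu V)$ and integrating gives
$$
c\mu t\le\int_{\mu V(t)}^{\mu V(0)}\frac{dz}{\phi(z)}<\int_0^1\frac{dz}{z^{\alpha}}+\int_1^\infty\frac{dz}{z^{\beta}}=c\mu T.
$$
Thus $V(t)=0$, and so $(x(t),v(t))=(x^\star,0)$, for every $t\ge T$. ∎

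The last integration is the usual one behind the criterion of Polyakov (2012); see also Garg (2026).

**The monotonicity hypothesis.** Since $q\in(1,2)$, we have $g(s)\to\infty$ as $s\to\infty$, so $g$ cannot be decreasing on $(0,\infty)$. The exponents $p=2.1$, $q=1.98$ suggested in the original paper give $g(s)=s^{-1/11}+s^{1/49}$. This function decreases up to $s\approx6.7\times10^5$ and then increases.

The hypothesis cannot simply be deleted from the original argument, whose Lyapunov candidate is $U=(a+b)/2$. Take $f(x)=\frac12(\mu x_1^2+Lx_2^2)$ and the state with $u=(2s,0)$ and $u-v=(0,s)$. There,
$$
\dot U=s^2\big[(L-4\mu)\,g(2s)-\lambda\,g(s)\big].
$$
This is positive for large $s$ whenever $L<\lambda<2^{\frac{2-q}{q-1}}(L-4\mu)$. For every $q\in(1,2)$, that range is nonempty once $\mu/L$ is small enough.

## 4. Discretization

The estimate (6) carries over to the Euler scheme without any comparison of discrete and continuous trajectories. The argument also applies to the first-order flow FxTS-GF,
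$$
\dot x=-\left(c_1\|u\|^{2\alpha-2}+c_2\|u\|^{2\beta-2}\right)u,\qquad c_1,c_2>0, \tag{7}
$$
with $\dot x=0$ when $u=0$. For (7), Budhraja et al. (2022) deduce consistency from a general result of Garg et al. (2023) on differential inclusions.

Both flows satisfy $\dot V\le-\psi(V)$ with $\psi(z)=\kappa_1z^\alpha+\kappa_2z^\beta$:

- For (3), assume the hypotheses of Theorem 1, keep the same $V$, and set $\kappa_1=c\mu^\alpha$, $\kappa_2=c\mu^\beta$.
- For (7), assume only Assumption 1 and a locally Lipschitz gradient. As in Theorem 1 of Budhraja et al. (2022), take $V=f-f^\star$. Then $\dot V=-c_1\|u\|^{2\alpha}-c_2\|u\|^{2\beta}$, so by (1) we may set $\kappa_1=c_1(2\mu)^\alpha$, $\kappa_2=c_2(2\mu)^\beta$.

Let $\Phi(z)=\int_0^z ds/\psi(s)$ and $\tau=\Phi(\infty)<\infty$. The final integration in Section 3 shows that either flow settles by time $\tau$. Let $V_k$ be the value of $V$ at the $k$-th forward-Euler iterate with step $\eta$.

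**Theorem 2 (Consistent Discretization).** *For either flow and any $R>\delta>0$, there is $\eta^*>0$ with the following property. If $0<\eta\le\eta^*$ and $V_0\le R$, then for every $k\geq 0$,*
$$
V_k\le\delta\qquad\text{or}\qquad\Phi(V_k)<\tau-k\eta .
$$
*In particular, $V_k\le\delta$ for all $k\ge\tau/\eta$.*

*Proof.* The set $\{V\le R\}$ is bounded. Hence the increments $\Delta x,\Delta u,\Delta v$ of a step from this set are uniformly $O(\eta)$ for $\eta\le1$. We claim that, for some $C=C(R)$,
$$
V_{k+1}\le V_k-\eta\,\psi(V_k)+C\eta^2\qquad\text{whenever }V_k\le R. \tag{8}
$$
For (7), this follows from $\Delta f=u^\intercal\Delta x+O(\eta^2)$. For (3), expanding $\|v\|^2-2u^\intercal v$ gives
$$
\Delta V=u^\intercal\Delta x-\frac{v^\intercal\Delta u}{2L}-\frac{(u-v)^\intercal\Delta v}{2L}+O(\eta^2).
$$
Since $\|\Delta u\|\le\eta Lh\|v\|$, the estimates leading to (6) prove (8).

Put $\rho=\Phi(R)/\tau\in(0,1)$, and choose $\eta^*\in(0,1]$ with $C\eta^*\le\min\{\delta/2,\,(1-\rho)\psi(\delta/2)\}$. If $V_k\le\delta/2$, then (8) gives $V_{k+1}\le\delta$. If $\delta/2<V_k\le R$, it gives $V_{k+1}\le V_k-\rho\eta\,\psi(V_k)$, and concavity of $\Phi$ yields
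$$
\Phi(V_{k+1})\le\Phi(V_k)-\rho\eta .
$$
Thus $\{V\le R\}$ and $\{V\le\delta\}$ are both invariant. If $V_k>\delta$, all earlier values also exceed $\delta$, so
$$
0<\Phi(V_k)\le\Phi(R)-k\rho\eta=\rho(\tau-k\eta)<\tau-k\eta. \qquad ∎
$$

When $\alpha=1-1/\xi$ and $\beta=1+1/\xi$, the integral is explicit:
$$
\Phi(z)=\frac{\xi}{\sqrt{\kappa_1\kappa_2}}\arctan\left(\sqrt{\frac{\kappa_2}{\kappa_1}}\,z^{1/\xi}\right),\qquad \tau=\frac{\xi\pi}{2\sqrt{\kappa_1\kappa_2}}.
$$
Apply Theorem 2 to (7) with $\delta=\mu\epsilon^2/2$, and use quadratic growth. For $1\le k<\tau/\eta$ we obtain
$$
\|x_k-x^\star\|\le\sqrt{\frac2\mu}\left(\sqrt{\frac{\kappa_1}{\kappa_2}}\,\tan\Big(\frac\pi2-\frac{\sqrt{\kappa_1\kappa_2}}{\xi}\,\eta k\Big)\right)^{\xi/2}+\epsilon,
$$
and $\|x_k-x^\star\|\le\epsilon$ for all later $k$.

This is the bound of Theorem 4 of Budhraja et al. (2022), with the constants that their Lemma 2 supplies. Their theorem prints $\mu$ in place of $\xi/2$ and a different prefactor, and we do not claim those printed constants. As in their lemma, the admissible step size depends on the initial state, here through $R$.

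## 5. Conclusion

Adding the switching quantity $\|\nabla f-v\|^2-\|\nabla f\|^2$ to the objective gap, with weight $1/(4L)$, gives a strict Lyapunov function for FxTS(M)-GF. Fixed-time stability then follows from one differentiation, two short cases and one integral. The proof keeps the original threshold $\lambda>L$, allows every admissible pair of exponents, and replaces strong convexity by the PL inequality.
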